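# An Exponential Synergy Between Label Noise and Learning Rate Annealing in Deep Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit of label noise is usually explained by a preference for flat minima. In that account the learning rate sets the speed of training, but annealing does not change which solution is found. We show that in diagonal networks of depth at least three, annealing decides whether the network generalizes. For every realizable dataset, label noise SGD with one learning rate drop approximately minimizes, in polynomially many steps, an $\ell_1$ norm that weights each feature by its own scale. It therefore learns $k$-sparse targets in dimension $d$ from $O(k\log^3 d)$ samples. Removing either ingredient raises this to $d^{\Omega(1)}$, already for $k=1$. Full-batch gradient descent fails under every stable schedule. Label noise SGD with a constant learning rate fails on all but a vanishing fraction of its iterates, throughout a range of rates, noise levels and horizons that contains the successful run. The annealed solution is much sharper than the flattest one, and it is lost if training continues long enough at a fixed rate.

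## 1. Introduction

An overparameterized network can fit its training set in many ways, and the optimizer determines which of them is returned. Two features of the optimizer are widely credited with good generalization: the noise in its gradients, and a learning rate that starts large and is later reduced. In this paper, we ask how much the two can achieve together that neither achieves alone.

On the side of noise, the standard theoretical model is label noise SGD. Blanc et al. [2], Damian et al. [3] and Li et al. [10] show that at small learning rates it moves along the interpolating solutions so as to reduce the trace of the Hessian. For diagonal networks of depth two, this leads to sparse recovery [7, 10, 14]. Benefits are also known for two-layer convolutional networks [8] and two-layer matrix sensing [15]. However, a constant learning rate suffices in all of these models. Greater depth is less well understood. Ding et al. [4] give numerical evidence that depth makes flat minima worse at recovery, and Wen et al. [18] show that flatness need not imply generalization. In contrast, Stéphanovitch and Stromme [15] observe good recovery by deep linear networks when the label noise is gradually removed, and ask for a theory of the effect of depth.

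On the side of the learning rate, Li et al. [9] show that annealing changes the order in which a network learns features, with Gaussian noise added to the gradients. Nakkiran [11] gives a convex example. Ozgul et al. [12] prove an exponential optimization speedup, again under isotropic Gaussian noise. Wei, Ren and Du [17] ask whether label noise and annealing are *both* necessary. For two-layer ReLU networks on the distribution of [9], they state test errors of $\tilde O(p^{3/2})$ with both ingredients and $\Omega(p)$ with either removed, where $p$ is the small probability of one type of example. Their comparison concerns one distribution, prescribed stopping rules, and only a small constant learning rate. They leave general distributions open.

In this work, we take up their question for deep diagonal networks. We identify the implicit bias of annealed label noise SGD on arbitrary realizable data, and we prove an exponential separation in sample complexity from both ablations. The lower bound covers large and small constant learning rates. It also constrains decaying schedules, which must spend nearly all of their noise at times when the network does not generalize. We are not aware of an earlier exponential separation for which both label noise and annealing are needed.

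Two of our tools have clear precedents. Using a large learning rate with label noise to shrink the weights before annealing is due to HaoChen et al. [7], at depth two. Our decoupling of the iterates is a discrete version of the time-varying mirror descent of Pesme et al. [13], who also derive it for higher depth; see also [5]. The new ingredients are two-sided estimates for the resulting random geometry, and a Lyapunov argument that limits how fast this geometry can change under an arbitrary non-increasing schedule.

## 2. Preliminaries

**Data Distribution.** The training set consists of $N$ examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\mathbb R$, collected in $X\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$. The coordinates of $x$ may be any fixed nonlinear features of a raw input. The *scale* of feature $j$ is $s_j=(\frac1N\sum_iX_{ij}^2)^{1/2}$, and $\varsigma$ is the smallest nonzero singular value of $X$. Our lower bounds use the distribution

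$$\mathcal D_0:\qquad x\sim\mathcal U(\{\pm1\}^d),\qquad y=x_1 .$$

**Parameterization.** Fix an integer $L\ge3$. Following [19], the diagonal network of depth $L$ has weights $u\in\mathbb R^{2d}$ and output

$$f(u;x)=\langle\beta,x\rangle,\qquad \beta_j=u_j^L-u_{d+j}^L .$$

**Loss Function.** The training and test errors are

$$\hat{\mathcal E}(u)=\tfrac1N\|X\beta-y\|^2,\qquad \mathcal E(u)=\mathbb E\,(f(u;x)-y)^2 .$$

Under $\mathcal D_0$ the zero predictor has test error $1$. We call $u$ *good* if $\mathcal E(u)\le0.99$.

**Additional Notations.** The norm $\|\cdot\|$ is Euclidean, and $a^\pm=\max(\pm a,0)$. Positive constants $c,C$ depend only on $L$ and may change between occurrences. Numbered constants are fixed and also depend only on $L$.

## 3. Main Results

### 3.1. Training Algorithms

Let $\alpha_t$ be a deterministic learning rate schedule. Label noise SGD draws a fresh index $i_t\sim\mathcal U([N])$ and sets

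$$u_{t+1}=u_t-\frac{\alpha_t}{2L(L-2)}\nabla_u\big(f(u_t;x^{(i_t)})-y^{(i_t)}-\xi_t\big)^2 .$$

The constant in the denominator only simplifies formulas. Given the past and $i_t$, the noise $\xi_t$ has mean zero and satisfies $\sigma\le|\xi_t|\le2\sigma$. This covers additive noise $\pm\sigma$. It also covers flipping a $\pm1$ label with probability $\delta\in[1/3,1/2)$ and dividing it by $1-2\delta$.

We call $\alpha_t\sigma^2$ the *temperature* at step $t$. The *heat* of the first $t$ steps is

$$H_t=\sum_{t'<t}\alpha_{t'}^2\sigma^2 .$$

We compare three algorithms, named as in [17].

**Label noise SGD + learning rate annealing (LNSGD-LS).** The rate is $\eta_1$ for $t_1$ steps and is then dropped.

**Label noise SGD + no annealing (LNSGD-S).** The rate is constant. We allow it to be large or small.

**Full batch GD + annealing (FBGD-LS).** The update is $u_{t+1}=u_t-\frac{\alpha_t}{2L(L-2)}\nabla\hat{\mathcal E}(u_t)$.

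### 3.2. Assumptions

**Assumption 1 (Data and Initialization).** *The entries of $X$ and $y$ lie in $[-1,1]$, no column of $X$ is zero, $X\beta=y$ has a solution, and $u_0\in(0,1]^{2d}$. Given an accuracy $\epsilon$ and a failure probability $\rho$ in $(0,1/2)$, let $\Lambda=\log(2d/\rho)$. Let $K$ be an upper bound on $d,N,1/\epsilon,1/\rho,1/\varsigma$, all $1/s_j$, and all $1/u_{0,l}$.*

**Assumption 2 (Annealing Schedule).** *We have $\alpha_t=\eta_1$ for $t<t_1$, and*

$$K^{C_1}\le H_{t_1}\le2K^{C_1},\qquad \max\Big\{\eta_1t_1,\ \eta_1\sigma,\ \sum_{t\ge t_1}\alpha_t^2\sigma^2\Big\}\le K^{-C_2}.$$

For example, let $\sigma\ge2K^{C_1+2C_2}$. Use $\eta_1=2K^{C_1+C_2}/\sigma^2$ until the heat reaches $K^{C_1}$. Then use any $\eta_2\le K^{-3C_2}/\sigma^2$ for $\lfloor K^{2C_2}/\eta_2\rfloor$ steps, and stop. All of these quantities can be taken polynomial in $K$ or $1/K$.

**Assumption 3 (Lower Bound Instance).** *The data are i.i.d. from $\mathcal D_0$, with $d\to\infty$ and $N\le d^{1/10}$. The initialization is $u_0=\tau_0\mathbf 1$ with $d^{-4/5}\le\tau_0^L\le d^{-1/2}$.*

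### 3.3. Main Theorems

Appendix B outlines the arguments, and the later appendices contain the proofs.

**Theorem 4 (LNSGD-LS).** *There are $C_1,C_2$ such that, under Assumptions 1 and 2, the following holds with probability at least $1-\rho$. The first phase determines weights $\omega_l\in[c/\sqrt\Lambda,\,C\sqrt\Lambda]$, $l\in[2d]$. Define*

$$\Psi(\beta)=\sum_{j=1}^ds_j\big(\omega_j\beta_j^++\omega_{d+j}\beta_j^-\big).$$

*Then at every time $t$ with $\sum_{t_1\le t'<t}\alpha_{t'}\ge K^{C_2}$,*

$$\hat{\mathcal E}(u_t)\le\epsilon^2\qquad\text{and}\qquad\Psi(\beta_t)\le\min_{X\beta=y}\Psi(\beta)+\epsilon .$$

In the example schedule, these times include the last iterate and all but an $O(1/K)$ fraction of the iterates.

The factor $s_j$ makes the penalty independent of the units in which features are measured. For comparison, small initialization gives the unweighted $\ell_1$ norm [19], and label noise at depth two gives the weights $s_j^2$ [14].

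**Corollary 5 (Generalization).** *In Theorem 4, suppose that the data are i.i.d. with $y=\langle\beta^\star,x\rangle$, and let $\bar s_j^2=\mathbb Ex_j^2$. Each of the following holds at the same times $t$, with probability at least $1-2\rho$.*

*(a) Suppose $|x_j|\le\nu\bar s_j$ for all $j$ and $N\ge C\nu^4\Lambda$. Then*

$$\mathcal E(u_t)\le\epsilon^2+\frac{C\nu^2\Lambda^{5/2}}{\sqrt N}\Big(\epsilon+\sum_j\bar s_j|\beta_j^\star|\Big)^2 .$$

*(b) Suppose the $x_j/\bar s_j$ are independent uniform signs, $\beta^\star$ is $k$-sparse, and $N\ge Ck\Lambda^3$. Then $\mathcal E(u_t)\le C\epsilon^2$.*

In particular, LNSGD-LS learns $\mathcal D_0$ from $O(\log^3d)$ samples.

**Theorem 6 (LNSGD-S).** *There is a constant $C_3$ with the following property. Under Assumption 3, take any $K\ge d$, any noise level $\sigma\ge0$, any non-increasing schedule and any horizon $\bar t$ with*

$$\alpha_0\le K^{-C_3},\qquad\alpha_0\sigma^2\le K,\qquad H:=H_{\bar t}\le K.\tag{1}$$

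*Each of the following statements about the iterates $u_t$, $t<\bar t$, holds with probability $1-o(1)$.*

*(a) (Small rates.) If $\alpha_0\sigma^2\le K^{-C_3}$ and $d\tau_0^{2L-2}\to0$, then no iterate is good. The second condition holds when $\tau_0^L=d^{-4/5}$.*

*(b) (All rates.) If $H\le1$, then no iterate is good. For every $H$,*

$$H^{\rm good}:=\sum_{t<\bar t:\ u_t\text{ good}}\alpha_t^2\sigma^2\ \le\ Cd^{-1/360}H .$$

*Thus at a constant learning rate, at most a $Cd^{-1/360}$ fraction of the iterates is good.*

*(c) (Long runs.) If the learning rate is constant and $H\ge d^L$, then the fraction of good iterates is $o(1)$. For this part, Assumption 3 can be relaxed to any $N=o(d^{(L-2)/(L-1)})$ and any $\tau_0\in[1/d,1]$.*

The example run of LNSGD-LS satisfies (1), with a polynomially larger $K$, once $\sigma$ is a large enough polynomial. So (b) covers both of its learning rates and every rate between them, and (a) covers $\eta_2$ when $\eta_2$ is chosen small enough. The case $\sigma=0$ of (b) covers SGD without label noise.

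**Theorem 7 (FBGD-LS).** *Under Assumption 3, the following hold with probability $1-o(1)$.*

*(a) Let $1/\bar\alpha$ be the largest eigenvalue of the Gauss–Newton matrix of $\hat{\mathcal E}/(2L(L-2))$ at $u_0$. For every schedule with $0\le\alpha_t\le\bar\alpha$ and every $t$, we have $\mathcal E(u_t)\ge1-4d^{-1/2}$.*

*(b) Multiply the first feature by $s\in(0,1/(2\sqrt N)]$, leaving the labels unchanged. For every $\tau_0>0$, gradient flow from $\tau_0\mathbf 1$ has $\mathcal E\ge1/(1+s^2)$ at all times.*

Corollary 5(b) applies to the rescaled distribution in (b). Hence tuning the initialization scale cannot replace the noisy phase.

## 4. Discussion and Future Work

The benefit of label noise in this model does not come from flatness. Under $\mathcal D_0$, the Hessian trace at an interpolator is proportional to $S=\sum_lu_l^{2L-2}$, and every good network has $S\ge c$. The minimum norm interpolator has $\|\beta\|^2\le2N/d$ with high probability. By Hölder's inequality it can be represented with $S\le(2N)^{1-1/L}d^{2/L-1}$, which tends to zero throughout the range of Theorem 6(c). Annealing thus succeeds by leaving the network at a solution much sharper than the flattest one.

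That solution is temporary. Theorem 6(b) also applies to LNSGD-LS. If its second phase continues until it has produced as much heat as the first, then almost all iterates of that phase fail to be good. For a tail $\alpha_t=\eta_2(t-t_1+1)^{-a}$ with small $\eta_2$, generalization is permanent when $1/2<a\le1$, by Theorem 4. It is eventually lost when $a\le1/2$.

Our results have limits. They concern diagonal networks, squared loss and realizable labels, rather than the ReLU classifiers of [17]. The successful run uses polynomially large noise and polynomially small steps, with exponents that we have not optimized. Theorem 6(b) does not exclude isolated good iterates, and neither lower bound covers steps at the edge of stability. Removing these restrictions, and treating deep matrix factorization, are natural next steps.

## Appendix A. Additional Notations

Let $q=L-2$ and $\gamma=L/q\in(1,3]$. Let $\Phi=[X,\,-X]$ and $s_{d+j}=s_j$. With powers taken coordinatewise, define

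$$w=u^L,\qquad z=u^{-q},\qquad r=y-X\beta=y-\Phi w .$$

Thus $w_l=z_l^{-\gamma}$ and $z_lw_l=u_l^2$. We write $\Delta$ for a forward difference, and $\mathbb E_t$ for expectation given the history before step $t$. Put

$$b_t=\alpha_t\sigma,\qquad h_t=\alpha_t(r_{t,i_t}+\xi_t).$$

All three algorithms have the form

$$u_{t+1,l}=u_{t,l}\Big(1+\frac{\Delta m_{t,l}}{q\,z_{t,l}}\Big),\qquad m_t=\Phi^\top\lambda_t,\qquad\lambda_0=0\in\mathbb R^N.\tag{2}$$

For SGD, $\Delta\lambda_t=h_t\mathbf e_{i_t}$, and so $\mathbb E_t\Delta\lambda_t=\alpha_tr_t/N$. For full-batch GD, $\Delta\lambda_t=\alpha_tr_t/N$. Finally, define

$$A_t=z_t+m_t,\qquad G_t=\gamma\,\Phi\,{\rm diag}(z_t^{-\gamma-1})\,\Phi^\top .$$

## Appendix B. Outline of Algorithm Analyses

Since $z_t>0$, the dual iterate $\lambda_t$ lies in the polyhedron $\{\lambda:\Phi^\top\lambda\le A_t\}$. Weight $l$ is large exactly when $\lambda_t$ is close to wall $l$. Gradient flow leaves the walls fixed. Noise pushes wall $l$ outward, at a speed of order $s_l^2/z_l$ per unit of heat.

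**LNSGD-LS.** At high temperature, each $z_l/s_l$ behaves like a Bessel process of dimension $2+1/q$. After heat $H$, wall $l$ is at roughly $s_l\sqrt H$, whatever the labels and the initialization. The drop freezes the walls. Fitting the data then solves a linear program whose cost vector is $A$.

**LNSGD-S.** A good iterate is close to wall $1$, so that wall recedes at constant speed. To remain good, $\lambda_t$ must keep up with it. This would require pushing back many other walls, which would in turn create a very large output. The restoring force of the loss prevents this.

**FBGD-LS.** The walls barely move, and the irrelevant features fit the data before $\lambda_t$ approaches wall $1$.

## Appendix C. Toolbox of Lemmas and Concentrations

### C.1. Decoupling

Call step $t$ *regular* if $|\Delta m_{t,l}|\le z_{t,l}/5$ for all $l$. Regular steps keep the weights positive. We will verify regularity wherever we use it.

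**Lemma 8.** *Suppose that all steps before $t$ are regular.*

*(i) In each of these steps, $\Delta A_l=\kappa(\Delta m_l)^2/z_l$ for some $\kappa\in[1/4,2]$. Moreover, $\kappa=\kappa_0+O(|\Delta m_l|/z_l)$, where $\kappa_0=\frac{q+1}{2q}$.*

*(ii) Let $Q_l=\sum_{t'<t}(\Delta m_{t',l})^2$ and $\mu_l=\max_{t'\le t}|m_{t',l}|$. Then*

$$\frac{Q_l}{4(A_{t,l}+\mu_l)}\le A_{t,l}\le z_{0,l}+\mu_l+\sqrt{5Q_l}.$$

*(iii) At time $t$, we have $\|X^\top\lambda\|\le\|A\|$, $\|z\|_\infty\le2\|A\|_\infty$, and*

$$\langle A,w\rangle-\|u\|^2=\langle m,w\rangle=\langle\lambda,X\beta\rangle .$$

**Proof.** By (2), a step multiplies $z_l$ by $g(\Delta m_l/z_l)$, where $g(a)=(1+a/q)^{-q}$. We have $g'(0)=-1$ and $g''(a)/2=\kappa_0(1+a/q)^{-q-2}$. For $|a|\le1/5$, the latter lies in $[\frac12e^{-3/5},(5/4)^3]\subset[1/4,2]$. Taylor's theorem gives (i).

In particular, $A$ is non-decreasing, so $z_{t',l}\le A_{t,l}+\mu_l$ for $t'\le t$. Summing (i) gives the lower bound in (ii). For the upper bound, let $Y_{t'}=(A_{t',l}-z_{0,l}-\mu_l)^+$. Then $Y_0=0$ and $Y_{t'}\le z_{t',l}$, so

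$$\Delta(Y^2)\le2z_l\Delta A_l+(\Delta A_l)^2\le5(\Delta m_l)^2 .$$

For (iii), note that $m_{d+j}=-m_j$. Hence $z_j+z_{d+j}=A_j+A_{d+j}$ and $|m_j|\le\max(A_j,A_{d+j})$. The last identity follows from $z_lw_l=u_l^2$. ∎

**Lemma 9.** *Suppose that $X,y$ are as in Assumption 1 and that SGD step $t$ is regular for every outcome. Let $P\ge2$ bound $d,N,1/\varsigma$, and all $z_{t,l}$ and $1/z_{t,l}$. Then*

$$\|\Delta r_t\|\le P^C|h_t|,\qquad \mathbb E_t\|r_{t+1}\|^2\le(1-\alpha_tP^{-C})\|r_t\|^2+P^C\,\mathbb E_th_t^2 .$$

**Proof.** In a regular step,

$$\Delta w_l=\gamma z_l^{-\gamma-1}\Delta m_l\,\big(1+O(|\Delta m_l|/z_l)\big).\tag{3}$$

This gives the first bound, and also $\Delta r_t=-G_t\Delta\lambda_t+O(P^Ch_t^2)$. Since $\|r_t\|\le P^C$, we obtain

$$\mathbb E_t\|r_{t+1}\|^2\le\|r_t\|^2-\tfrac{2\alpha_t}Nr_t^\top G_tr_t+P^C\mathbb E_th_t^2 .$$

The vector $r_t$ lies in the range of $X$, so $r_t^\top G_tr_t\ge P^{-\gamma-1}\varsigma^2\|r_t\|^2$. ∎

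### C.2. Concentrations

Besides the Chernoff and Hoeffding bounds, we use four standard facts.

**(F1)** If $V_t\ge0$ and $\mathbb E_t\Delta V_t\le a_t$ before a stopping time $\tau$, where $a_t\ge0$, then

$$\Pr\Big(\sup_{t\le\tau}V_t\ge v\Big)\le\frac{\mathbb EV_0+\mathbb E\sum_{t<\tau}a_t}{v}.$$

This follows from optional stopping and Markov's inequality.

**(F2)** [6] Consider a martingale started at zero, with increments at most $a$ in absolute value and total conditional variance at most $v$. With probability at least $1-2e^{-x}$, its absolute value never exceeds $C(\sqrt{vx}+ax)$.

In the next two facts, $Z$ is an $N\times d$ matrix of independent uniform signs.

**(F3)** [16, Theorem 4.6.1] If $N\le cd$, then $\frac d2I\preceq ZZ^\top\preceq2dI$ with probability at least $1-2e^{-cd}$.

**(F4)** [1] If $N\ge Ck'\log(2d/\rho)$, then with probability at least $1-\rho$, every $k'$-sparse $v$ satisfies $\frac12\|v\|\le\|Zv\|/\sqrt N\le2\|v\|$.

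## Appendix D. Proof of Theorem 4 (LNSGD-LS)

We choose $C_1$ large, and then $C_2$ large in terms of $C_1$. In this appendix, "poly" denotes a power of $K$ whose exponent may depend on $L$ and $C_1$, but not on $C_2$. Unnumbered constants depend on neither $C_1$ nor $C_2$. Write

$$H=H_{t_1},\qquad M=44d/\rho,\qquad B=1+dM^L .$$

Since $H=t_1(\eta_1\sigma)^2=(\eta_1t_1)(\eta_1\sigma)\sigma$, Assumption 2 gives $t_1\ge K^{2C_2}$ and $\sigma\ge K^{2C_2}$.

### D.1. Phase 1: Before Annealing

**Lemma 10.** *With probability at least $1-\rho/2$, the first $t_1$ steps are regular, $\|u_{t_1}\|_\infty\le M$, and for all $l$,*

$$c\,s_l\sqrt{H/\Lambda}\le A_{t_1,l}\le C\,s_l\sqrt{H\Lambda}.$$

**Proof.** Let $\tau$ be the first time that $\|u_t\|_\infty>M$. For $t<\min(\tau,t_1)$ we have $\|r_t\|_\infty\le B$. Thus $|h_t|\le(B+2)K^{-C_2}\le M^{-q}/5$, and step $t$ is regular. Moreover,

$$\mathbb E_tu_{t+1,l}\le(1+\eta_1BM^q)\,u_{t,l},\qquad(1+\eta_1BM^q)^{t_1}\le e .$$

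Apply (F1) to $(1+\eta_1BM^q)^{-t}u_{t,l}$ and take a union bound. This gives $\Pr(\tau\le t_1)\le2de/M\le\rho/8$.

On the event $\tau>t_1$, we have $\sum_{t<t_1}|h_t-\eta_1\xi_t|\le\eta_1t_1B\le1$. Replacing $h_t$ by $\eta_1\xi_t$ therefore changes $\mu_l$ and $\sqrt{Q_l}$ by at most $1$.

The martingale $\eta_1\sum_t\xi_t\Phi_{i_tl}$ has increments at most $2\sqrt{H/t_1}$ and total conditional variance at most $4s_l^2H$. Also $t_1s_l^2\ge C\Lambda$. We apply (F2) to this martingale, and the Chernoff bound to $\sum_{t<t_1}\Phi_{i_tl}^2$. Take $C_1$ large enough that $s_l\sqrt H\ge4K^q\ge4z_{0,l}$. Outside a further event of probability $\rho/4$, we obtain for all $l$ that

$$\mu_l\le Cs_l\sqrt{H\Lambda},\qquad cs_l^2H\le Q_l\le Cs_l^2H .$$

The upper bound in Lemma 8(ii) now gives the claimed upper bound on $A_{t_1,l}$. Substituting it into the lower bound of Lemma 8(ii) finishes the proof. ∎

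### D.2. Phase 2: After Annealing

Condition on a first phase satisfying Lemma 10. For large $C_1$ we have $a:=\min_lA_{t_1,l}\ge2$. Suppose that all steps before some $t\ge t_1$ are regular and that

$$A_{t_1}\le A_t\le A_{t_1}+\mathbf 1 .\tag{4}$$

Then $\|A_t\|/a\le K^C$. By projecting $v$ onto the row space of $X$ and using Lemma 8(iii), we get

$$|\langle\lambda_t,Xv\rangle|\le\|A_t\|\,\|Xv\|/\varsigma\qquad\text{for all }v.\tag{5}$$

Since $\|u\|^2\le2d+\|w\|_1$, the identity in Lemma 8(iii) gives

$$(a-1)\|w_t\|_1\le2d+\|A_t\|(\sqrt N+\|r_t\|)/\varsigma .$$

Consequently,

$$\|w_t\|_1+\|u_t\|^2\le K^C(1+\|r_t\|).\tag{6}$$

**Lemma 11.** *Fix $\epsilon'=1/{\rm poly}$. With conditional probability at least $1-\rho/2$, all steps are regular, (4) holds for all $t\ge t_1$, and $\|r_t\|\le\epsilon'$ whenever $\sum_{t_1\le t'<t}\alpha_{t'}\ge K^{C_2}$.*

**Proof.** We have $\|r_{t_1}\|^2\le NB^2$. Let $\tau$ now be the first time $t\ge t_1$ with $\|r_t\|^2>8(NB^2+1)/\rho$. For $t_1\le t<\tau$, the bound $\sigma\ge K^{2C_2}$ gives $|h_t|\le3b_t\le3K^{-C_2/2}$.

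We check regularity and (4) by induction. If they hold up to a time $t<\tau$, then (6) gives $1/z_{t,l}\le{\rm poly}$. So step $t$ is regular, and $\Delta A_{t,l}\le{\rm poly}\cdot b_t^2$. These increments sum to at most ${\rm poly}\cdot K^{-C_2}\le1$, which continues the induction.

We also have $z_{t,l}\le2\|A_t\|_\infty\le{\rm poly}$. Lemma 9 therefore gives, for $t_1\le t<\tau$,

$$\mathbb E_t\|r_{t+1}\|^2\le(1-\alpha_t/{\rm poly})\|r_t\|^2+{\rm poly}\cdot b_t^2 .$$

By (F1), $\Pr(\tau<\infty)\le\rho/8$. Let $t_2$ be the first time at which the sum in the statement reaches $K^{C_2}$, if there is one. Iterating the last inequality yields

$$\mathbb E\big[\|r_{t_2}\|^2;\ \tau>t_2\big]\le NB^2e^{-K^{C_2}/{\rm poly}}+{\rm poly}\cdot K^{-C_2}.$$

Apply (F1) once more, starting at $t_2$. For large $C_2$, the probability that $\tau>t_2$ and $\|r_t\|>\epsilon'$ for some $t\ge t_2$ is at most $\rho/8$. ∎

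### D.3. Proof of Theorem 4

Set $\omega_l=A_{t_1,l}/(s_l\sqrt H)$. Lemma 10 gives the stated range. Let $\beta^\circ$ minimize $\Psi$ among interpolators. Comparing it with the minimum norm interpolator, which has norm at most $\sqrt N/\varsigma$, shows that $\|\beta^\circ\|_1\le K^C$. Since $m_t\le A_{t_1}+\mathbf 1$,

$$\langle\lambda_t,y\rangle=\sum_j\big(m_{t,j}(\beta_j^\circ)^++m_{t,d+j}(\beta_j^\circ)^-\big)\le\sqrt H\,\Psi(\beta^\circ)+K^C .$$

Choose $\epsilon'\le\epsilon$ in Lemma 11 so small that (5) gives $|\langle\lambda_t,r_t\rangle|\le1$. We have $\beta_j^+\le w_j$ and $\beta_j^-\le w_{d+j}$. By Lemma 8(iii) and (6),

$$\sqrt H\,\Psi(\beta_t)\le\langle A_t,w_t\rangle=\|u_t\|^2+\langle\lambda_t,y\rangle-\langle\lambda_t,r_t\rangle\le\sqrt H\,\Psi(\beta^\circ)+K^C .$$

The exponent $C$ does not depend on $C_1$, so we may choose $C_1$ with $K^C\le\epsilon\sqrt H$. ∎

### D.4. Proof of Corollary 5

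Let $v_j=\bar s_j(\beta_{t,j}-\beta_j^\star)$.

(a) By Hoeffding's inequality, with probability at least $1-\rho$, every entry of the empirical second moment matrix of $(x_j/\bar s_j)_j$ is within $C\nu^2\sqrt{\Lambda/N}$ of its mean. On this event $s_j/\bar s_j\in[1/2,2]$, and

$$\mathcal E\le\hat{\mathcal E}+C\nu^2\sqrt{\Lambda/N}\,\|v\|_1^2 .$$

The inequality $\Psi(\beta_t)\le\Psi(\beta^\star)+\epsilon$ gives $\|v\|_1\le C\Lambda(\epsilon+\sum_j\bar s_j|\beta_j^\star|)$.

(b) Here $s_j=\bar s_j$ and $\mathcal E=\|v\|^2$. Let $I$ be the support of $\beta^\star$. The same inequality for $\Psi$ gives $c\Lambda^{-1/2}\|v_{I^c}\|_1\le C\sqrt\Lambda\|v_I\|_1+\epsilon$. Hence

$$\|v\|_1\le C\Lambda\sqrt k\,\|v\|+C\sqrt\Lambda\,\epsilon .$$

Split $v$ into blocks of $k'$ coordinates, in decreasing order of magnitude. The Euclidean norms of all blocks after the first sum to at most $\|v\|_1/\sqrt{k'}$. By (F4),

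$$\|v\|\le2\hat{\mathcal E}^{1/2}+5\|v\|_1/\sqrt{k'} .$$

Taking $k'$ to be a large multiple of $k\Lambda^2$ gives $\|v\|\le C\epsilon$. ∎

## Appendix E. Proof of Theorem 6 (LNSGD-S)

Condition on the event $\frac d2I\preceq XX^\top\preceq2dI$ of (F3). Write $z_0=\tau_0^{-q}$, so that $A_{t,l}\ge z_0\ge1$. Lemmas 12–14 use only this event, condition (1), and $\tau_0\in[1/d,1]$.

Let $M=K^{C_4}$, and let $\tau$ be the minimum of $\bar t$ and the first time that $\|u_t\|_\infty>M$. We choose $C_4$ first and $C_3$ afterwards. In this appendix, "poly" denotes a power of $K$ whose exponent may depend on $L$ and $C_4$, but not on $C_3$. Unnumbered constants depend on neither $C_3$ nor $C_4$.

Before $\tau$ we have $|h_t|\le\alpha_0\,{\rm poly}+2\sqrt{\alpha_0K}$, so every step is regular. Define $\zeta_t=\alpha_t^2r_{t,i_t}^2$. Then

$$\tfrac12b_t^2-\zeta_t\ \le\ h_t^2=(\Delta m_{t,l})^2\ \le\ 8b_t^2+2\zeta_t .\tag{7}$$

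### E.1. The Sampling Noise Is Negligible

**Lemma 12.** *Let $D_t=z_{t,1}+\frac q2\|u_t\|^2$. For $t<\tau$,*

$$\mathbb E_t\Delta D_t\le-\frac{\alpha_t}{2N}\|r_t\|^2+Cb_t^2\big(1+\|w_t\|_1^{2-2/L}\big).\tag{8}$$

*Moreover, $\mathbb E\sum_{t<\tau}\zeta_t\le{\rm poly}\cdot K^{-C_3}$. In particular, $\sum_{t<\tau}\zeta_t\le1$ with probability at least $1-1/K$.*

**Proof.** The first column of $\Phi$ is $y$. Hence (2) gives

$$\Delta D_t=-h_tr_{t,i_t}+\Delta A_{t,1}+\frac{h_t^2}{2q}\sum_lu_{t,l}^{2L-2}.$$

The first term has conditional mean $-\alpha_t\|r_t\|^2/N$. The other two sum to at most $Ch_t^2(1+\|w_t\|_1^{2-2/L})$. Now use (7). Since $\mathbb E_t\zeta_t=\alpha_t^2\|r_t\|^2/N$ and $\alpha_t\,{\rm poly}\le1/2$, the contribution of $\zeta_t$ is absorbed by the first term. This proves (8).

Summing (8) and using $D\ge0$ gives $\mathbb E\sum_{t<\tau}\alpha_t\|r_t\|^2/N\le{\rm poly}$. Multiply by $\alpha_0$ to conclude. ∎

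### E.2. The Dual Iterate Moves Slowly

The next lemma is the main step.

**Lemma 13.** *Let $(\sqrt N/d)^{1/\gamma}\le\varepsilon\le1$ and $1\le\vartheta\le K$. Define*

$$\Gamma=1+(\varepsilon z_0)^{1-\gamma},\qquad J=1+\varepsilon H+\sqrt{\Gamma H}.$$

*Let $\chi=1$ if the schedule is constant, and $\chi=\sqrt N$ otherwise. With probability at least $1-C/\vartheta$,*

$$\max_{t\le\tau}\|\lambda_t\|\le C\vartheta^2(z_0+\chi J).$$

**Proof.** *Step 1: moving the walls requires a restoring force.* For scalars $A\ge z_0$ and $z>0$, put

$$\pi(A,z)=(A-z)z^{-\gamma}+z_0^{1-\gamma}.$$

This is nonnegative, because $(z-A)z^{-\gamma}\le z^{1-\gamma}\le z_0^{1-\gamma}$ when $z>A$. We claim that

$$A/z\le2+\varepsilon A+2\varepsilon^{1-\gamma}\pi(A,z).\tag{9}$$

This is clear if $z\ge A/2$ or $z\ge1/\varepsilon$. Otherwise $A-z\ge A/2$ and $z^{-\gamma}\ge\varepsilon^{\gamma-1}/z$, so the last term alone is at least $A/z$.

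By Lemma 8(iii),

$$\Pi_t:=\sum_l\pi(A_{t,l},z_{t,l})=\langle\lambda_t,X\beta_t\rangle+2dz_0^{1-\gamma}\ge0 .$$

By Lemma 8(i), $\Delta(A_l^2)\le h_t^2(4A_l/z_l+1)$. Insert (7). For the part containing $b_t^2$ use (9), and for the part containing $\zeta_t$ use $1/z_l\le M^q$. For $t<\tau$, this gives

$$\frac{\Delta\|A_t\|^2}d\le Cb_t^2\Big(1+\frac{\varepsilon\|A_t\|}{\sqrt d}\Big)+64b_t^2\frac{\varepsilon^{1-\gamma}\Pi_t}d+{\rm poly}\cdot\Big(1+\frac{\|A_t\|}{\sqrt d}\Big)\zeta_t .\tag{10}$$

*Step 2: the same force pulls $\lambda$ inward.* We have

$$\mathbb E_t\Delta\|\lambda_t\|^2=\frac{2\alpha_t}N\langle\lambda_t,r_t\rangle+\mathbb E_th_t^2,\qquad\langle\lambda_t,r_t\rangle\le\sqrt N\|\lambda_t\|+2dz_0^{1-\gamma}-\Pi_t .$$

Define the normalized temperature $g_t=N\alpha_t\sigma^2\varepsilon^{1-\gamma}/d$, so that $g_t\alpha_t/N=b_t^2\varepsilon^{1-\gamma}/d$. Since $\varepsilon^{1-\gamma}\sqrt N/d\le\varepsilon$,

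$$g_t\big(\mathbb E_t\Delta\|\lambda_t\|^2-\mathbb E_th_t^2\big)\le2b_t^2\Big(\varepsilon\|\lambda_t\|+2\Gamma-\frac{\varepsilon^{1-\gamma}\Pi_t}d\Big).\tag{11}$$

*Step 3: two potentials.* The sequence $g_t$ is non-increasing. The run thus consists of a hot interval, where $g_t>1$, followed by a cold interval, where $g_t\le1$. Either may be empty. Define

$$V_t^{\rm hot}=\|\lambda_t\|^2,\qquad V_t^{\rm cold}=\|A_t\|^2/d+32g_t\|\lambda_t\|^2 .$$

Lemma 8(iii) gives $\|\lambda_t\|^2\le2\|A_t\|^2/d\le2V_t^{\rm cold}$. On its own interval and before $\tau$, each potential satisfies

$$\mathbb E_t\Delta V_t\le Cb_t^2\big(\varepsilon\sqrt{V_t}+\Gamma\big)+{\rm poly}\cdot(1+\sqrt{V_t})\,\mathbb E_t\zeta_t .\tag{12}$$

For the hot interval, drop $-\Pi_t$ from (11), divide by $g_t$, and use (7). For the cold interval, add (10) to $32$ times (11), and use (7) and $g_{t+1}\le g_t\le1$. The terms containing $\Pi_t$ cancel.

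*Step 4: conclusion.* Suppose that a potential starts its interval at a value of at most $v^2$, and put $R=\vartheta(v+J)$. Stop it on reaching $R^2$. By (12), Lemma 12 and (F1), it reaches this level by time $\tau$ with probability at most

$$\frac{v^2+CH(\varepsilon R+\Gamma)+R}{R^2}\le\frac C\vartheta .$$

If the whole run is hot, take $v=0$. If the whole run is cold, take $v=\sqrt2z_0$. These two cases include all constant schedules.

Otherwise, the bound with $v=0$ gives $\|\lambda_t\|\le\vartheta J$ through the end of the hot interval. At that time, $\mu_l\le\sqrt N\vartheta J$ and $Q_l\le8H+2$, outside an event of probability $C/\vartheta$. Lemma 8(ii) then gives $A_l\le z_0+C\sqrt N\vartheta J$. Since $V^{\rm cold}\le65\|A\|^2/d$, we can treat the cold interval with $v=C(z_0+\sqrt N\vartheta J)$. ∎

### E.3. The Weights Stay Bounded

**Lemma 14.** *If $C_4$ is large enough, then $\tau=\bar t$ with probability at least $1-C/K$.*

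**Proof.** Apply Lemma 13 with $\varepsilon=1$ and $\vartheta=K$. With probability at least $1-C/K$, we have $\|\lambda_t\|\le\bar\lambda:=K^C$ for all $t\le\tau$.

We have $A_l\ge1$ and $u_l^2\le w_l/2+4$. So while $\|\lambda_t\|\le\bar\lambda$, Lemma 8(iii) gives

$$\bar\lambda(\sqrt N+\|r_t\|)\ge\langle\lambda_t,X\beta_t\rangle\ge\tfrac12\|w_t\|_1-8d .$$

Thus $\|r_t\|\ge\|w_t\|_1/(4\bar\lambda)$ whenever $\|w_t\|_1\ge32d+4\bar\lambda\sqrt N$. Also $\alpha_t\ge b_t^2/K$ by (1). The negative term in (8) is then quadratic in $\|w_t\|_1$, while the positive term has degree $2-2/L<2$. Maximizing over $\|w_t\|_1$ gives $\mathbb E_t\Delta D_t\le K^Cb_t^2$.

By (F1), stopping also if $\|\lambda_t\|>\bar\lambda$, we get $\max_{t\le\tau}D_t\le K^C$ with probability at least $1-C/K$. This exponent does not depend on $C_4$. Since $\|u\|^2\le2D$, a large $C_4$ excludes $\|u_\tau\|_\infty>M$. ∎

### E.4. Runs With Little Heat

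Under Assumption 3, we have $z_0\ge d^{1/6}$ and $dz_0^{-\gamma}\ge d^{1/5}$. Define

$$\theta=N^{3/4}z_0^{-1/2}\le d^{-1/120},\qquad H_*=\theta z_0^2/N\ge1 .$$

Under $\mathcal D_0$, the test error is $\mathcal E=\|\beta-\mathbf e_1\|^2$. A good iterate has $w_1\ge\beta_1\ge1/200$, and hence

$$u\text{ good}\ \Longrightarrow\ z_1\le200 .\tag{13}$$

**Lemma 15.** *Under Assumption 3, suppose $H\le H_*$. With probability $1-o(1)$, we have $z_{t,l}\ge3z_0/4$ for all $l$ and all $t<\bar t$. In particular, no iterate is good.*

**Proof.** Let $\tau'$ be the minimum of $\tau$, the first time that $\|\lambda_t\|>z_0/(4\sqrt N)$, and the first time that $\sum_{t'<t}\zeta_{t'}>1$. For $t<\tau'$ we have $|m_{t,l}|\le z_0/4$, and so $z_{t,l}\ge3z_0/4$. By Lemma 8(i) and (7),

$$0\le A_{t,l}-z_0\le a:=CH_*/z_0=C\theta z_0/N .$$

In particular, $z_{t,l}\le2z_0$. By the mean value theorem, $\beta_j=\psi_j(2m_j+A_{d+j}-A_j)$ with $c\le\psi_jz_0^{\gamma+1}\le C$. Therefore

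$$\langle\lambda,X\beta\rangle=\sum_{j\le d}m_j\beta_j\ge dz_0^{-\gamma-1}\|\lambda\|\,(c\|\lambda\|-Ca).$$

It follows that $\langle\lambda_t,r_t\rangle\le0$ whenever

$$\|\lambda_t\|\ge R_0:=C\big(a+\sqrt Nz_0d^{-1/5}\big)=o(z_0/\sqrt N).$$

Let $U(\lambda)=((\|\lambda\|-R_0)^+)^2$. Its gradient is $2$-Lipschitz, is a nonnegative multiple of $\lambda$, and vanishes for $\|\lambda\|\le R_0$. Hence $\mathbb E_t\Delta U(\lambda_t)\le\mathbb E_th_t^2$ before $\tau'$. By (F1),

$$\Pr\big(\|\lambda_{\tau'}\|>z_0/(4\sqrt N)\big)\le CNH_*/z_0^2=C\theta .$$

With Lemmas 12 and 14, this shows that $\tau'=\bar t$ with probability $1-o(1)$. ∎

### E.5. Proof of Parts (b) and (c)

Work on the events of Lemmas 12–14. Suppose there is a good iterate, and let $t<\bar t$ be the last one. By Lemma 8(i), (7) and (13),

$$\frac{H^{\rm good}/2-1}{800}\le A_{t+1,1}=z_{t+1,1}+\langle y,\lambda_{t+1}\rangle\le400+\sqrt N\|\lambda_{t+1}\| .$$

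So for $H\ge1$, with probability at least $1-C/\vartheta$,

$$\frac{H^{\rm good}}H\le C\vartheta^2\sqrt N\Big(\frac{z_0}H+\chi\varepsilon+\chi\sqrt{\frac\Gamma H}\Big).\tag{14}$$

For (b), Lemma 15 handles $H\le H_*$. For $H>H_*$, take $\varepsilon=1/z_0$, which is allowed because $\varepsilon^\gamma\ge d^{-4/5}\ge\sqrt N/d$. Then $\Gamma=2$, and

$$\sqrt Nz_0/H_*=\theta,\qquad N/z_0\le\theta^2,\qquad N/\sqrt{H_*}=\theta^{3/2}.$$

The right side of (14) is therefore at most $C\vartheta^2\theta$. Choose $\vartheta=d^{1/360}$.

For (c), take $\varepsilon=(\sqrt N/d)^{1/\gamma}$, and recall that $\chi=1$. Since $(\gamma+1)/2=(L-1)/(L-2)$,

$$\sqrt N\varepsilon=\big(N^{(L-1)/(L-2)}/d\big)^{1/\gamma}\to0 .$$

We also have $z_0\le d^{L-2}$, $\Gamma\le1+d$ and $H\ge d^L$. Hence $\sqrt Nz_0/H\to0$ and $N\Gamma/H\to0$. Let $\vartheta\to\infty$ slowly in (14). At a constant learning rate, $H^{\rm good}/H$ is the fraction of good iterates. ∎

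### E.6. Proof of Part (a)

We show that the sharpness $S_t=\sum_lw_{t,l}^{1+1/\gamma}$ hardly increases once the data are fit. This is a quantitative form, for our model, of the monotonicity known in the limit of vanishing learning rate [10].

By Lemmas 8 and 12–14, with probability $1-o(1)$ we have $\sum_{t<\bar t}h_t^2\le8K+2$ and

$$1/{\rm poly}\le z_{t,l}\le{\rm poly}\qquad\text{for all }l\text{ and }t<\bar t .$$

In the expectations below, we stop the run if the bounds on $z$ fail.

*Step 1: the residual becomes small and stays small.* Let $F_t=\|r_t\|^2$. Lemma 9 gives $(\Delta F_t)^2\le{\rm poly}\cdot(F_th_t^2+h_t^4)$, and (7) gives $h_t^2\le8b_t^2+2\alpha_t^2F_t$. Combining these with the drift bound of Lemma 9,

$$\mathbb E_t\Delta(F_t^2)\le-\frac{\alpha_tF_t^2}{{\rm poly}}+{\rm poly}\cdot\big(b_t^2F_t+\alpha_t^2F_t^2+b_t^4\big).$$

Absorb the term $\alpha_t^2F_t^2$ into the negative term, and apply Young's inequality to $b_t^2F_t$. Since $b_t^4/\alpha_t\le b_t^2K^{-C_3}$, there is some $P={\rm poly}$ with

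$$\mathbb E_tF_{t+1}^2\le(1-\alpha_t/P)F_t^2+PK^{-C_3}b_t^2 .$$

Let $t_0$ be the first time that $\sum_{t<t_0}\alpha_t\ge KP$. The heat through step $t_0$ is at most $1$. If there is no such time before $\bar t$, then $H\le1$ and Lemma 15 finishes the proof. Otherwise, Lemma 15 shows that, with probability $1-o(1)$, no iterate up to $t_0$ is good and

$$S_{t_0}\le Cd\tau_0^{2L-2}=o(1).$$

At time $t_0$, the expectation of $F_{t_0}^2$ on the event that the run has not been stopped is at most $N^2e^{-K}+{\rm poly}\cdot K^{-C_3}$. Put $\iota=K^{-C_3/5}$. By (F1), with probability $1-o(1)$ we have $\|r_t\|\le\iota$ for all $t_0\le t<\bar t$. At these times we also have $|h_t|\le\iota$.

*Step 2: sharpness does not grow.* The rest of the argument is deterministic. Let $\Delta$ now denote the increment between any two times in $[t_0,\bar t)$. Since $w_l=z_l^{-\gamma}$ is decreasing in $z_l$, we have $\langle\Delta z,\Delta w\rangle\le-\|\Delta z\|^2/{\rm poly}$. Also $\Phi\Delta w=-\Delta r$. Therefore

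$$\langle\Delta A,\Delta w\rangle=\langle\Delta z,\Delta w\rangle-\langle\Delta\lambda,\Delta r\rangle\le-\|\Delta z\|^2/{\rm poly}+2\iota\|\Delta\lambda\| .\tag{15}$$

We have $\|\Delta w\|\le{\rm poly}\cdot\|\Delta z\|$ and $\|\Delta\lambda\|\le\|\Delta A\|+\|\Delta z\|$. So (15) implies $\|\Delta z\|\le{\rm poly}\cdot(\|\Delta A\|+\iota)$.

Split the time after $t_0$ into consecutive windows on which $Q=\sum h_t^2$ lies in $[\sqrt\iota,2\sqrt\iota]$, followed by one shorter window. Within any window, all increments of $A,z,w,\lambda$ and $S$ are at most ${\rm poly}\cdot\sqrt\iota$. Consider a full window, and let $z$ denote the value at its start. Lemma 8(i) and Taylor's theorem give

$$\frac{\Delta A}{\kappa_0Q}=z^{-1}+O({\rm poly}\cdot\sqrt\iota),\qquad\Delta S=\Big(1+\frac1\gamma\Big)\langle z^{-1},\Delta w\rangle+O({\rm poly}\cdot\iota).$$

By (15), $\langle\Delta A,\Delta w\rangle\le{\rm poly}\cdot\iota^{3/2}$. Hence $\Delta S\le{\rm poly}\cdot\iota$ on each full window.

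There are at most $(8K+2)/\sqrt\iota$ full windows. For large $C_3$, it follows that $S_t\le S_{t_0}+{\rm poly}\cdot\sqrt\iota=o(1)$ for all $t_0\le t<\bar t$. By (13), a good iterate has $S\ge200^{-4}$. So no iterate is good. ∎

## Appendix F. Proof of Theorem 7 (FBGD-LS)

### F.1. Proof of Part (a)

Work on the event of (F3). The Gauss–Newton matrix has the same nonzero eigenvalues as $G_0/N$, so $\bar\alpha=N/\|G_0\|_{\rm op}$. Let $\mu$ be the smallest eigenvalue of $G_0/(2N)$. Since $G_0=2\gamma z_0^{-\gamma-1}XX^\top$,

$$\mu\alpha_t\le\tfrac12,\qquad1/\mu\le2Nz_0d^{-1/5}=o(z_0).$$

We prove by induction that $\|r_{t+1}\|\le(1-\mu\alpha_t)\|r_t\|$. Suppose this holds at all times before $t$. Telescoping gives $\mu\sum_{t'\le t}\alpha_{t'}\|r_{t'}\|\le\|r_0\|=\sqrt N$. Hence, for every $l$,

$$\sum_{t'\le t}|\Delta m_{t',l}|\le1/\mu=o(z_0).$$

A regular step changes $z_l$ by at most $2|\Delta m_l|$. So steps $0,\dots,t$ are regular, and $z_{t',l}=(1+o(1))z_0$ uniformly for $t'\le t+1$.

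By (3), $r_{t+1}=(I-\alpha_tG/N)r_t$ for a symmetric matrix $G$ with $\frac12G_0\preceq G\preceq\frac32G_0$. The eigenvalues of $\alpha_tG/N$ lie in $[\mu\alpha_t,3/2]$, which completes the induction.

Thus $|\beta_{t,1}|\le2\tau_0^L\le2d^{-1/2}$ for all $t$, and $\mathcal E(u_t)\ge(1-\beta_{t,1})^2\ge1-4d^{-1/2}$. ∎

### F.2. Proof of Part (b)

Under gradient flow, $\dot z=-\dot m$. Therefore

$$\beta_j=(z_0-m_j)^{-\gamma}-(z_0+m_j)^{-\gamma},$$

which is an odd increasing function of $m_j$. By (F3), applied to the last $d-1$ columns of $X$,

$$\max_{2\le j\le d}|m_j|\ge\|\lambda\|/\sqrt2\ge s\sqrt N\|\lambda\|\ge|m_1| .$$

So some $j\ge2$ has $|\beta_j|\ge|\beta_1|$. We conclude that

$$\mathcal E=(1-s\beta_1)^2+\sum_{j\ge2}\beta_j^2\ge(1-s\beta_1)^2+\beta_1^2\ge\frac1{1+s^2}.\qquad∎$$
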